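# DIMENSION OF THE SUPPORT OF SPARSE SOLUTIONS TO ELLIPTIC CONTROL PROBLEMS IN MEASURE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of the support of the optimal control is studied for distributed elliptic problems with a measure norm cost in dimension $n=2,3$. For almost every target in $L^2$, in the sense of prevalence, the support has upper Minkowski dimension at most $n-2$. In the plane, if the target and the zero order coefficient are Hölder continuous with exponent $\beta\in(0,1)$, the support of a nonzero optimal control has packing dimension at least $\beta$. Equality holds for almost every such target. Corresponding upper bounds are given for the number of Dirac measures in the finite element control on quasi-uniform meshes of a convex domain.

**Key words.** measure controls, sparsity, packing dimension, prevalence, biharmonic obstacle problem, harmonic measure

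**AMS subject classifications.** 49K20, 35R35, 28A80, 49M25

## 1. Introduction.

We investigate how sparse the solution $\bar u$ of

$$\min_{u\in\mathcal M(\Omega)}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\alpha\|u\|_{\mathcal M(\Omega)}\tag{1.1}$$

is, the state being given by

$$Ay:=-\Delta y+c_0y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.\tag{1.2}$$

The setting is that of Casas, Clason, and Kunisch [6]. Thus $\alpha>0$, $y_d\in L^2(\Omega)$, $0\le c_0\in L^\infty(\Omega)$, and the bounded domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is convex or of class $C^{1,1}$.

The control $\bar u$ is supported in the active set $\mathcal A=\{|\bar\varphi|=\alpha\}$ of the adjoint state. Sparsity rests on the smallness of this set, for which [6] offers numerical evidence. It cannot hold for all targets. Any compactly supported measure $u\ge0$ with state $y$ is optimal for $y_d=y-A\varphi$, provided $\varphi\in C_c^\infty(\Omega)$, $|\varphi|\le\alpha$, and $\varphi=-\alpha$ on $\operatorname{supp}u$.

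We show that $\mathcal A$ is small for almost every target, and that the smoothness of the target limits how small it can be. In the plane the two bounds meet. If $0<\beta<1$ and $c_0\in C^\beta_{loc}(\Omega)$, then for almost every $y_d\in C^\beta(\bar\Omega)$ either $\bar u=0$ or $\operatorname{supp}\bar u$ is a Cantor set with

$$\dim_P\operatorname{supp}\bar u=\overline{\dim}_M\operatorname{supp}\bar u=\beta .$$

Here $\dim_P$ and $\overline{\dim}_M$ are the packing and upper Minkowski dimensions [11]. The lower bound holds for every target in this class. For $n=3$ we determine the dimension for almost every continuous target.

Finite sparsity is known for finite-dimensional observations [3], [4]. For (1.1) with a bounded target, Pieper and Vexler [13] proved that the state is bounded and $\bar u\in H^{-1}$. This gives the lower bound $n-2$, which is void in the plane. The adjoint state solves a biharmonic obstacle problem. Its basic regularity is due to Frehse [8] and to Caffarelli and Friedman [5], and flat free boundaries are treated in [1] under an accessibility assumption. We need no hypothesis on the free boundary.

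Our upper bound uses Stein's identity [16], following its use for counting active constraints in finite-dimensional estimation [12], [17]. See [14] for measures with finitely many data. The lower bound combines Makarov's theorem [10] with a count of critical points [2].

Section 2 treats the dependence of the solution on the target. Upper estimates are proved in section 3 and transferred to the discrete problem in section 4. Sections 5 and 6 contain the lower estimates, and section 7 combines the results.

## 2. Optimality conditions.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and set $\kappa=2-n/2$. Let $G_x$ be the state associated with $\delta_x$, so that $(A^{-1}f)(x)=(G_x,f)$. By [6, Theorem 2.1] and convexity, $\bar u$ and its state $\bar y$ are characterized by

$$\bar\varphi=A^{-1}(\bar y-y_d),\qquad \|\bar\varphi\|_\infty\le\alpha,\qquad \langle\bar u,\bar\varphi\rangle=-\alpha\|\bar u\|_{\mathcal M(\Omega)}.\tag{2.1}$$

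In particular, $\bar\varphi=\mp\alpha$ on $\operatorname{supp}\bar u^\pm$, and $\mathcal A$ is a compact subset of $\Omega$. Comparison with $u=0$ gives

$$2\alpha\|\bar u\|_{\mathcal M(\Omega)}\le\|y_d\|^2.\tag{2.2}$$

If $\|A^{-1}f\|_\infty\le\alpha$, then $(\bar y,f)\le\alpha\|\bar u\|_{\mathcal M(\Omega)}=(\bar y,y_d-\bar y)$. Hence $y_d-\bar y$ is the projection of $y_d$ onto the convex set of such $f$. The map $F:y_d\mapsto\bar y$ therefore satisfies

$$\|F(f)-F(g)\|^2\le(F(f)-F(g),f-g).\tag{2.3}$$

We call $y_d$ *regular* if the two-sided derivative $F'g=\frac{d}{dt}F(y_d+tg)|_{t=0}$ exists in $L^2(\Omega)$ for every $g$. Since $F$ is Lipschitz, it is enough to check this for a dense set of $g$.

LEMMA 2.1. *Let $y_d$ be regular, and let $\Pi$ be the orthogonal projection onto the closed span of $\{G_x:x\in\mathcal A\}$. Then $(F'g,g)\ge\|\Pi g\|^2$ for all $g$, and $\mathcal A=\operatorname{supp}\bar u$.*

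*Proof.* For $x\in\mathcal A$, the modulus at $x$ of the adjoint state for $y_d+tg$ is maximal at $t=0$. Thus

$$(G_x,F'g-g)=0.\tag{2.4}$$

Consequently $\Pi F'g=\Pi g$, and (2.3) yields $(F'g,g)\ge\|F'g\|^2\ge\|\Pi g\|^2$.

Suppose $x\in\mathcal A\setminus\operatorname{supp}\bar u$, say with $\bar\varphi(x)=\alpha$. Take a smooth $b\ge0$ with $b(x)>0$ and compact support in $\{\bar\varphi>0\}\setminus\operatorname{supp}\bar u$. For small $t>0$, the pair $(\bar u,\bar\varphi-tb)$ satisfies (2.1) with target $y_d+tAb$. Hence $F'(Ab)=0$, and (2.4) gives the contradiction $b(x)=0$. ∎

## 3. Upper estimates.

Let $A\psi_k=\lambda_k\psi_k$ with $\{\psi_k\}$ an orthonormal basis, and let $P_\Lambda$ be the projection onto the modes with $\lambda_k\le\Lambda^2$. The heat kernel of $A$ is dominated by the Gaussian kernel, so

$$\sum_{\lambda_k\le\Lambda^2}\psi_k(x)^2\le C\Lambda^n.\tag{3.1}$$

For $y_0\in L^2(\Omega)$, $\sigma>0$, and $s>n/2$ we consider the random target

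$$y_d=y_0+\sigma W,\qquad W=\sum_k\lambda_k^{-s/2}\xi_k\psi_k,\tag{3.2}$$

with independent standard Gaussian variables $\xi_k$. By (3.1), all moments of $\|y_d\|$ are finite. Note that $s>\kappa$ and $s>1$.

LEMMA 3.1. *Almost surely, $y_d$ is regular and $W\in C^\beta(\bar\Omega)$ for all $\beta<\min\{s-n/2,\kappa\}$.*

*Proof.* Let $g$ be a finite rational combination of the $\psi_k$. The Lipschitz curve $t\mapsto F(y_d+tg)$ is differentiable almost everywhere. By Fubini's theorem it is almost surely differentiable at some fixed $t$. The laws of $y_d+tg$ and $y_d$ are equivalent, so the same holds at $t=0$. These $g$ form a countable dense set.

For $\theta<\kappa$ we have $H^2(\Omega)\subset C^\theta(\bar\Omega)$. Together with (3.1), this gives for $0\le t\le1$

$$\sum_{\lambda_k\le\Lambda^2}|\psi_k(x)-\psi_k(x')|^2\le C\min\{\Lambda^n,\Lambda^4|x-x'|^{2\theta}\}\le C\Lambda^{n+2\kappa t}|x-x'|^{2\theta t}.$$

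Dyadic summation yields $\mathbb E|W(x)-W(x')|^2\le C|x-x'|^{2\theta t}$ whenever $\kappa t<s-n/2$. Kolmogorov's criterion concludes the proof. ∎

Let $N(r)$ be the largest number of points of $\mathcal A$ whose distances from each other and from $\Gamma$ are at least $r$.

THEOREM 3.2. *For the target* (3.2) *and $0<r\le1/2$,*

$$\mathbb E\,N(r)\le Cr^{\kappa-s}|\log r|^{1/2}.\tag{3.3}$$

*Almost surely, $\mathcal A=\operatorname{supp}\bar u$ and $\overline{\dim}_M\mathcal A\le s-\kappa$.*

*Proof.* Take $N=N(r)$ such points $x_i$, and let $f=\sum c_iG_{x_i}$. Choose $b_i\in C_c^\infty(B_{r/2}(x_i))$ with $b_i(x_i)=1$ and $\|Ab_i\|\le Cr^{-\kappa}$. From $|c|^2=(f,\sum c_iAb_i)$ we get $|c|\le Cr^{-\kappa}\|f\|$.

Now let $\Lambda\ge2/r$, $P_\Lambda g=0$, and $z=A^{-1}g$. The Sobolev inequality on the disjoint balls $B_{1/\Lambda}(x_i)$ gives

$$\sum_iz(x_i)^2\le C\big(\Lambda^n\|z\|^2+\Lambda^{n-4}\|D^2z\|^2\big)\le C\Lambda^{-2\kappa}\|g\|^2 .$$

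Since $(f,g)=\sum c_iz(x_i)$, it follows that $\|(I-P_\Lambda)f\|\le C(r\Lambda)^{-\kappa}\|f\|$.

Fix $\Lambda$ as a large multiple of $1/r$. Then $\|P_\Lambda f\|^2\ge\frac12\|f\|^2$ on an $N$-dimensional subspace of the range of $\Pi$. Summing over an orthonormal basis of this subspace and using Lemmas 2.1 and 3.1, we obtain almost surely

$$\frac N2\le\sum_{\lambda_k\le\Lambda^2}\|\Pi\psi_k\|^2\le\sum_{\lambda_k\le\Lambda^2}(F'\psi_k,\psi_k).$$

Gaussian integration by parts gives $\mathbb E[\xi_k(\bar y,\psi_k)]=\sigma\lambda_k^{-s/2}\,\mathbb E(F'\psi_k,\psi_k)$. Therefore

$$\mathbb EN\le\frac2\sigma\,\mathbb E(\bar y,\Xi),\qquad \Xi=\sum_{\lambda_k\le\Lambda^2}\lambda_k^{s/2}\xi_k\psi_k .\tag{3.4}$$

We have $(\bar y,\Xi)\le\|\bar u\|_{\mathcal M(\Omega)}\|A^{-1}\Xi\|_\infty$. By (3.1), the variance of $A^{-1}\Xi(x)$ is at most $C\Lambda^{2(s-\kappa)}$. Every $f$ in the range of $P_\Lambda$ satisfies $[f]_{C^{1/2}}\le C\Lambda^2\|f\|_\infty$. Hence $\|f\|_\infty$ is at most twice the maximum of $|f|$ over a fixed net of $C\Lambda^{4n}$ points. The Gaussian maximal inequality now gives

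$$\mathbb E\|A^{-1}\Xi\|_\infty^2\le C\Lambda^{2(s-\kappa)}\log\Lambda .$$

Estimate (3.3) follows from (2.2) and the Cauchy–Schwarz inequality. The dimension bound follows from Markov's inequality and the Borel–Cantelli lemma along $r=2^{-j}$. ∎

## 4. Approximation of (1.1).

Let $\Omega$ be convex and consider the scheme of [6, section 3] on quasi-uniform triangulations with interior nodes $x_j$. The state is approximated in the space $Y_h\subset H^1_0(\Omega)$ of piecewise linear functions, and $\bar u_h$ is the unique discrete optimal control in the span of the $\delta_{x_j}$. Let $N_h$ be the number of its nonzero coefficients.

THEOREM 4.1. *For the target* (3.2) *and $h\le1/2$, we have $\mathbb EN_h\le Ch^{\kappa-s}|\log h|$.*

*Proof.* Let $G_{h,j}$ be the discrete state of $\delta_{x_j}$. These functions form a basis of $Y_h$. As in section 2, $y_d-\bar y_h$ is the projection of $y_d$ onto $\{f:|(G_{h,j},f)|\le\alpha\ \forall j\}$. Almost sure regularity and the inequality of Lemma 2.1 carry over, with $\Pi$ projecting onto the span of the active $G_{h,j}$.

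Let $a$ be the bilinear form of $A$. For $f\in Y_h$, the inverse inequality gives

$$\|(I-P_\Lambda)f\|^2\le\Lambda^{-2}a(f,f)\le C(h\Lambda)^{-2}\|f\|^2.$$

So (3.4) holds for $N_h$ and $\bar y_h$ if $\Lambda$ is a large multiple of $1/h$.

Since $a(G_{h,j},G_{h,j})=G_{h,j}(x_j)$, the discrete Sobolev inequality $\|f\|_\infty^2\le Ch^{2-n}|\log h|\,a(f,f)$ implies

$$\operatorname{Var}\,(G_{h,j},\Xi)\le\Lambda^{2s-2}a(G_{h,j},G_{h,j})\le Ch^{2(\kappa-s)}|\log h|.$$

Finally, $(\bar y_h,\Xi)\le\|\bar u_h\|_{\mathcal M(\Omega)}\max_j|(G_{h,j},\Xi)|$, there are $O(h^{-n})$ nodes, and (2.2) holds for $\bar u_h$. We conclude as before. ∎

## 5. A local obstacle problem.

In this section $n=2$ and $0<\beta<1$. A pair $(w,\mu)$ is called a *solution with defect $\Theta$* in a disc $O$ if $w\ge0$ is continuous, $\mu\ge0$ is a finite measure, and

$$\Delta^2(w-g)=\mu\ \text{ in }O,\qquad w=0\ \text{ on }K:=\operatorname{supp}\mu$$

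for some $g\in C^2(O)$ with $[D^2g]_{C^\beta(O)}\le\Theta$. Up to $g$ and a biharmonic function, $w$ equals $\Phi*\mu$, where

$$\Phi(x)=\frac{|x|^2\log|x|}{8\pi},\qquad \partial_e^2\Phi(x)=\frac1{4\pi}\Big(\log|x|+\frac12+\frac{(x\cdot e)^2}{|x|^2}\Big),\quad |e|=1.\tag{5.1}$$

Thus $w\in C^1$ and $\nabla w=0$ on $K$. The function $v=\Delta w$ is the sum of a continuous and a subharmonic function, and we use this representative. Set

$$U(x,r)=\frac1{2\pi}\int_0^r\mu(B_t(x))\frac{dt}t,\qquad I(x,r)=r^{-4}\int_{B_r(x)}w .$$

By Jensen's formula, whenever $v(x)$ is finite,

$$\frac1{2\pi r}\int_{\partial B_r(x)}v=v(x)+U(x,r)+O(\Theta r^\beta).\tag{5.2}$$

The first assertion of the next lemma goes back to [5], [8]. We prove it together with the estimates that we need.

LEMMA 5.1. *We have $v\ge0$ on $K$, the measure $\mu$ has no atoms, and $w\in C^2(O)$. If $x,x'\in K$, $\bar B_R(x)\subset O$, and $0<\rho=|x-x'|\le R/2$, then, with an absolute constant $C$,*

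$$I(x,R)\le C\big(v(x)+U(x,R)+\Theta R^\beta\big),\tag{5.3}$$

$$U(x,\rho)\le C\big(\mu(B_R(x))+(\rho/R)^2I(x,R)+\Theta R^\beta\big).\tag{5.4}$$

*Proof.* If $v(x)<0$, upper semicontinuity makes $w$ strictly superharmonic near $x$, which is impossible at a minimum. An atom at $x$ would give $v(x)=-\infty$. In particular, $K$ has no isolated points. Integrating (5.2) twice, with $w(x)=0$, gives (5.3).

For (5.4) let $x=0$ and $x'=\rho e$. Put $\Phi_R(y)=R^2\Phi(y/R)$, which differs from $\Phi$ by a quadratic polynomial. We may subtract from $g$ its quadratic Taylor polynomial at $0$. Then $w=\Phi_R*(\mu|_{B_R})+g+b$ in $B_R$ with $b$ biharmonic, and interior estimates give

$$R^2\sup_{B_{R/2}}|D^4b|\le C\big(I(0,R)+\mu(B_R)+\Theta R^\beta\big).$$

For a function $f$ and $0<t\le\rho$ set

$$L_tf=t^{-2}\big(f(te)+f(-te)-2f(0)\big)-H''(0),$$

where $H$ is the cubic Hermite interpolant of $t\mapsto f(te)$ at $0$ and $\rho$. Then $L_tw\ge0$. Since $L_t$ annihilates cubic polynomials, $|L_tg|\le C\Theta\rho^\beta$ and $|L_tb|\le C\rho^2\sup_{B_{R/2}}|D^4b|$. Moreover,

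$$L_t\Phi_R(\cdot-y)\le C-\frac1{4\pi}\log^+\frac{\rho}{t+|y|}.$$

For $|y|\le2\rho$ this follows from (5.1) on replacing $\Phi_R$ by $\Phi_\rho$. For $|y|>2\rho$ it follows from $|D^4\Phi(y)|\le C|y|^{-2}$. Integrating in $y$ and letting $t\to0$ proves (5.4).

Given $x_0\in K$ and $\varepsilon>0$, choose first $R$ small and then $x'\in K\setminus\{x_0\}$ close to $x_0$. With $\rho_0=|x'-x_0|/2$, estimate (5.4) gives $U(x,\rho_0)\le\varepsilon$ for all $x\in K\cap B_{\rho_0}(x_0)$. By (5.2), $v|_K$ is continuous. The continuity principle for logarithmic potentials [15, section 3.1] shows that $v$ is continuous in $O$. The nonlogarithmic part of (5.1) is bounded, and its convolution with a nonatomic measure is continuous. Hence $w\in C^2$. ∎

We now set up a counting device. Fix $\gamma\in(0,\beta)$ and $p\in(0,1)$, and let $q=1-p$. We will work with classes of sets called *cells*. Each cell $Q$ has a size $r(Q)$ and a *weight*

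$$\operatorname{wt}(Q)=\mu(Q)^q\,r(Q)^{p\gamma}.$$

A cell *splits* if it contains finitely many disjoint cells of total weight at least $2\operatorname{wt}(Q)$.

LEMMA 5.2. *If the total weights of disjoint families of cells are bounded, then every cell $Q$ contains a disjoint family of nonsplitting cells of total weight at least $\operatorname{wt}(Q)$.*

*Proof.* We may assume that $Q$ splits. Split repeatedly, setting aside the cells that do not split. Let $a_k$ and $i_k$ be the total weights of the splitting and nonsplitting cells of generation $k$. From $a_k+i_k\ge2a_{k-1}$ we get $2^{-k}a_k\ge a_0-\sum_ji_j$. The left side tends to zero. ∎

For the rest of this section we consider solutions with $v=0$ on $K$. The cells are the closed discs $\bar B_r(x)\subset O$, of size $r$, such that $x\in K$ and

$$I(x,r)+\mu(\bar B_r(x))<M\mu(B_{r/2}(x)).\tag{5.5}$$

The absolute constant $M$ is fixed by the following lemma.

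LEMMA 5.3. *For $M$ large enough, arbitrarily small cells are centered at every $x\in K$ with $\liminf_{r\to0}\mu(B_r(x))/(r^2+\Theta r^\gamma)>0$. If $\Theta=0$, this applies to $\mu$-almost every $x$.*

*Proof.* Write $U(r)=U(x,r)$. The hypothesis gives $U(r)\ge cr^2$ and $\Theta r^\beta=o(U(r))$. If (5.5) fails for all small $r$, then (5.3) yields

$$\mu(B_r(x))\le CM^{-1}U(4r)\tag{5.6}$$

for all small $r$. So $u_j=U(2^{-j})$ satisfies $u_j-u_{j+1}\le CM^{-1}u_{j-2}$.

Since $8^ju_j\to\infty$, there are arbitrarily large $j$ with $u_{j-1}\le8u_j$ and $u_{j-2}\le64u_j$. For large $M$, such an index has $u_{j+1}\ge u_j/2$, and $j+1$ is again such an index. Thus $U(R)\le4(R/\rho)U(\rho)$ for all small $\rho\le R$.

Apply (5.4) with $x'\to x$ and $R=\sqrt M\rho$. Using (5.3) and (5.6) we find $U(\rho)\le(CM^{-1/2}+o(1))U(\rho)$, which is impossible for large $M$. The last assertion follows from the differentiation theorem for measures. ∎

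Call a solution *exact* if $\Theta=0$ and $v=0$ on $K$. Call it *rich* if it has disjoint families of cells of arbitrarily large total weight. The *rescaling* of a solution to a cell $Q=\bar B_r(x)$ is the solution

$$w_Q=\frac{w(x+r\,\cdot)}{r^2\mu(Q)}\quad\text{in }B_1 .$$

Its defect is $\Theta r^\beta/\mu(Q)$. Rescaling preserves (5.5) and ratios of weights.

LEMMA 5.4. *Let $Q_k$ be cells whose rescalings have defects tending to zero. Then a subsequence of the rescalings converges in $C^1_{loc}(B_1)$ to an exact solution with nonzero measure. If the limit is rich, then $Q_k$ splits for large $k$ in this subsequence.*

*Proof.* Denote the rescalings by $(w_k,\mu_k)$. They satisfy $\int_{B_1}w_k\le M$, $\mu_k(\bar B_1)=1$, and $\mu_k(B_{1/2})\ge1/M$. Write $w_k=\Phi*\mu_k+g_k+b_k$, where $g_k\to0$ in $C^2$ and the $b_k$ are biharmonic and bounded in $L^1$. This gives subsequential convergence to a pair $(w,\mu)$ with $\mu\ne0$. Each point of $K=\operatorname{supp}\mu$ is a limit of points of $K_k=\operatorname{supp}\mu_k$. Hence $(w,\mu)$ is a solution with defect zero.

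Let $x\ne x'$ be points of $K$ and approximate them by points of $K_k$, where $v_k=0$. Use (5.2) and (5.4) to bound the mean of $v_k$ over a disc of radius $|x-x'|/2$. These means converge, by the divergence theorem. Since $v$ is subharmonic,

$$0\le v(x)\le C\big(\mu(\bar B_R(x))+M|x-x'|^2R^{-6}\big).$$

Letting $x'\to x$ and then $R\to0$ shows that the limit is exact.

Finally, take a finite disjoint family of cells of the limit and move their centers to nearby points of $K_k$. For large $k$ the discs remain disjoint, the strict inequality (5.5) persists, and the weights decrease at most by a factor $2M$. This proves the last assertion. ∎

For an exact solution, a unit vector $e$, and $\tau\ge0$, define

$$T_{e,\tau}=x\cdot e-\frac{2\,\partial_ew}{v+\tau}\qquad\text{where }v+\tau>0.$$

For every constant $t$, the function $z=(v+\tau)(T_{e,\tau}-t)$ satisfies

$$z=(x\cdot e-t)(v+\tau)-2\partial_ew,\qquad \Delta z=(x\cdot e-t)\mu.\tag{5.7}$$

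Harmonic combinations of this kind are classical for biharmonic functions; cf. [7].

A *saddle* of $T_{e,\tau}$ is a critical point outside $K$ near which $T_{e,\tau}$ is not constant. If $t$ is the critical value, the harmonic function $z$ vanishes there to a finite order $m\ge2$. So a saddle is an isolated zero of $\nabla T_{e,\tau}$ of index $1-m\neq0$. It therefore persists under small changes of $(e,\tau)$ and under small biharmonic perturbations of $w$.

LEMMA 5.5. *Let $(w,\mu)$ be exact and not rich, with $\mu\ne0$. Then there is a domain $D\Subset O$, bounded by an analytic Jordan curve, such that $\mu(D)>0$, $v\ge0$ in $D$, and $v>0$ on $\partial D$. For some $e$ and $\tau>0$, the function $T_{e,\tau}$ has a saddle at a point of $D$ where $w>0$.*

*Proof. Step 1: $\mu$-almost no point lies on a nondegenerate continuum in $Z=\{v\le0\}$.* Let $Z_\delta$ be the union of the continua of diameter at least $\delta$ in $\{x\in Z:\operatorname{dist}(x,\partial O)\ge\delta\}$. This set is compact. Suppose $\mu(Z_\delta)>0$, and choose a disc $B\Subset O$ of diameter less than $\delta$ with $\mu(Z_\delta\cap\frac12B)>0$.

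The complement of $B\setminus Z_\delta$ in the sphere is connected, so the components of $B\setminus Z_\delta$ are simply connected. By Makarov's theorem [10], the harmonic measure of such a domain vanishes on sets of Hausdorff dimension less than one. By domain monotonicity, the harmonic measures $\omega^x$ of $B\setminus Z$ vanish on such subsets of $Z_\delta\cap B$.

The function $v^-$ is harmonic where it is positive, hence subharmonic. Thus $\mu\le\Delta v^+$. Take $0\le\eta\in C_c^\infty(B)$ equal to one on $\frac12B$. Then $\eta v^+\in H_0^1(B\setminus Z)$ and $\Delta(\eta v^+)=\eta\Delta v^++f$, where $f=2\nabla\eta\cdot\nabla v^++v^+\Delta\eta$ belongs to $L^2$ and vanishes almost everywhere on $Z$. For smooth $\phi$, its harmonic extension $x\mapsto\int\phi\,d\omega^x$ is Dirichlet orthogonal to $\eta v^+$. This gives

$$\int\phi\,\eta\,d(\Delta v^+)=-\int_{B\setminus Z}f(x)\int\phi\,d\omega^x\,dx .$$

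Hence $\mu$ vanishes on subsets of $Z_\delta\cap\frac12B$ of Hausdorff dimension less than one.

The set where $\limsup_{r\to0}r^{-\gamma}\mu(\bar B_r(x))>0$ has dimension at most $\gamma<1$. So for any $\varepsilon>0$, Lemma 5.3 and the Vitali–Besicovitch theorem cover almost all of $Z_\delta\cap\frac12B$ by disjoint cells with $\mu(Q)\le\varepsilon r(Q)^\gamma$. Their total weight is at least $\varepsilon^{-p}\mu(Z_\delta\cap\frac12B)$. Thus the solution is rich, a contradiction.

*Step 2: construction of $D$.* Take $x_*\in K$ lying on no nondegenerate continuum in $Z$. It is a one-point component of a compact neighborhood of $x_*$ in $Z$, so it can be surrounded by a small analytic Jordan curve avoiding $Z$. Let $D$ be the interior of this curve. The maximum principle for $v^-$ gives $v\ge0$ in $D$. Since $\mu(D)>0$ and $\mu$ has no atoms, Step 1 shows that $Z\cap D$ has infinitely many components.

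*Step 3: $v$ has a critical point in $D_+=D\cap\{v>0\}$.* For $0\le t<\min_{\partial D}v$, the set $D\cap\{v>t\}$ is connected, because each of its components must reach $\partial D$. Suppose there is no critical point. Then, for $t>0$, the set $D\cap\{v\le t\}$ is a finite union of smooth topological discs, with $\nabla v$ normal to their boundaries. Their number equals the winding number of $\nabla v$ along a fixed curve just inside $\partial D$. But by Step 2 this number tends to infinity as $t\to0$.

*Step 4: a saddle.* Let $x_0$ be this critical point. Let $e$ be an eigenvector for the largest eigenvalue $\lambda$ of $D^2w(x_0)$, and put $\tau=2\lambda-v(x_0)\ge0$. Then $\nabla T_{e,\tau}(x_0)=0$.

Suppose $T_{e,\tau}$ equals a constant $t$ near $x_0$. The function $z$ in (5.7) then vanishes on $\bar D_+$. It is harmonic in $D\setminus\bar D_+$, where $v\equiv0$, so it vanishes in all of $D$. By (5.7), $K\cap D$ lies on a line. Choose coordinates such that this line is $\{x_2=0\}$ and $e=(0,1)$. Now $D\setminus K$ is connected, so $v>0$ there.

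Near $x_*$ there is an open segment of the line that avoids $K$ and has both endpoints in $K$. On this segment, $\partial_2z=0$ reads $2\partial_1^2w=v-\tau$. At the endpoints $v=0$ and $\partial_1^2w\ge0$, whence $\tau=0$. Thus $\partial_1^2w>0$ on the segment, although $\partial_1w$ vanishes at both ends. This contradiction shows that $x_0$ is a saddle.

*Step 5: a saddle where $w>0$.* For all nearby parameters $(e',\tau')$ with $\tau'>0$ there is a saddle near $x_0$. Since $v(x_0)>0$, the zeros of $w$ near $x_0$ lie on the smooth curve $\{\partial_ew=0\}$. If such a zero is a critical point of $T_{e',\tau'}$, then $e'$ is an eigenvector of $D^2w$ there and $\tau'$ is the difference of the eigenvalues. Where this difference is positive, these parameters are, up to the sign of $e'$, locally smooth functions on the curve. They therefore form a null set in $S^1\times(0,\infty)$. Any other nearby choice gives the assertion. ∎

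PROPOSITION 5.6. *Every exact solution with $\mu\ne0$ is rich.*

*Proof.* Suppose not, and take $D$ from Lemma 5.5. For $\tau>0$ put $V=v+\tau$ and $z=VT_{e,\tau}$. Both functions are continuous and belong to $H^1(D)$. By (5.7),

$$\operatorname{div}(V^2\nabla T_{e,\tau})=V\Delta z-z\Delta V=2(\partial_ew)\mu=0\quad\text{in }D.$$

This is a uniformly elliptic equation that holds across $K$.

We use the following result of Alessandrini and Magnanini [2]. Consider a nonconstant solution of such an equation in a smooth Jordan domain, whose boundary consists of $2m$ arcs on which the solution is monotone. Then the solution has at most $m-1$ geometric critical points, that is, points at which a level set branches. Saddles are such points.

The tangential derivative of $T_{e,\tau}$ on $\partial D$, multiplied by $V^2$, lies in a finite-dimensional space of analytic functions independent of $(e,\tau)$. The nonzero members of this space have a uniformly bounded number of zeros. If the derivative vanishes identically, $T_{e,\tau}$ is constant and has no saddle. Hence the number of saddles in $D$ is bounded by some $m_0$ independent of $e$ and $\tau>0$.

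For a cell $Q\subset D$ set

$$S(Q)=\int_{S^1}\int_0^1\mathbf 1\{T_{e,\tau}\text{ has a saddle in the interior of }Q\}\,\tau^{q-1}\,d\tau\,de .$$

Then $\sum S(Q)\le2\pi m_0/q$ for every disjoint family. We claim that, for some $c>0$,

$$S(Q)\ge c\,\mu(Q)^q\quad\text{for all sufficiently small nonsplitting cells }Q\subset D.\tag{5.8}$$

Indeed, let $Q_k$ be nonsplitting with $r(Q_k)\to0$, so that $\mu(Q_k)\to0$. By Lemma 5.4, a subsequence of the rescalings converges to an exact solution with nonzero measure that is not rich. By Lemma 5.5, this limit has a saddle at a point where it is positive. Near that point the rescalings are eventually positive, hence biharmonic, and they converge smoothly. They thus have saddles for all $(e,\tau)$ in a fixed bounded open set. Undoing the rescaling multiplies $\tau$ by $\mu(Q_k)$. So $S(Q_k)/\mu(Q_k)^q$ cannot tend to zero, which proves (5.8).

By Lemma 5.2, each cell $Q\subset D$ contains disjoint nonsplitting cells $Q_i$ with $\sum\mu(Q_i)^q\ge\mu(Q)^q$. With (5.8), this bounds $\sum\mu(Q)^q$ over all disjoint families of small cells in $D$. On the other hand, Lemma 5.3 provides disjoint covers of $\mu$-almost all of $D$ by small cells of arbitrarily small mass. Since $q<1$, the sums for these covers are unbounded. ∎

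## 6. Lower estimates.

We return to the control problem. The results of this section are deterministic.

THEOREM 6.1. *Let $n=2$, $0<\beta<1$, and $y_d,c_0\in C^\beta_{loc}(\Omega)$. Then every nonempty relatively open subset of $\operatorname{supp}\bar u$ has upper Minkowski dimension at least $\beta$. In particular, $\dim_P\operatorname{supp}\bar u\ge\beta$ if $\bar u\ne0$.*

*Proof.* The second assertion follows from the first by Baire's theorem. By symmetry it suffices to consider a small disc $O$ centered in $\operatorname{supp}\bar u^+$. There $\mu=\bar u\ge0$ and $w=\alpha+\bar\varphi\ge0$, and

$$\Delta^2w=\mu+\Delta(y_d+c_0\bar\varphi-\zeta),\qquad\text{where }\Delta\zeta=c_0\bar y .$$

Since $\zeta\in H^2_{loc}\subset C^\beta_{loc}$, Schauder theory shows that $(w,\mu)$ is a solution in the sense of section 5.

Suppose that $\overline{\dim}_MK<\gamma<\gamma'<\beta$. Choose $p$ so small that $\epsilon:=q(\gamma'-\gamma)-p\gamma>0$. We will exhibit a class of cells, with size monotone under inclusion, that has the following properties.

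1. We have $\sum r(Q)^\gamma\le C_0$ for every disjoint family.
2. There is $c>0$ such that, for each $\delta>0$, some disjoint family of cells of size at most $\delta$ has total mass at least $c$.
3. Every sufficiently small cell with $\mu(Q)\ge r(Q)^{\gamma'}$ splits.

These properties are contradictory. By property 1 and Hölder's inequality, Lemma 5.2 applies. By property 3, the nonsplitting cells $Q_i$ that it provides in a small cell $Q$ satisfy

$$\mu(Q)^qr(Q)^{p\gamma}\le\sum_ir(Q_i)^{q\gamma'+p\gamma}\le r(Q)^{q(\gamma'-\gamma)}\sum_ir(Q_i)^\gamma .$$

Dividing by $r(Q)^{p\gamma}$ and summing over the family from property 2 gives $c^q\le C_0\delta^\epsilon$. This fails for small $\delta$.

*Case 1: $v=0$ on $K$.* We use the cells (5.5). Property 1 follows from $\overline{\dim}_MK<\gamma$. The same inequality makes the numbers $\mu\{x:\mu(B_{2^{-j}}(x))<2^{-j\gamma}\}$ summable in $j$. So Lemma 5.3 applies $\mu$-almost everywhere, and property 2 follows from the Vitali–Besicovitch theorem.

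For the cells in property 3, the defect of the rescaling is at most $\Theta r^{\beta-\gamma'}$, which tends to zero with $r$. Property 3 therefore follows from Lemma 5.4 and Proposition 5.6.

*Case 2: $v(x_0)>0$ for some $x_0\in K$.* Since $w\in C^2$ and $\nabla w=0$ on $K$, we have

$$D^2w(a)(b-a)=o(|b-a|)\quad\text{locally uniformly for }a,b\in K.\tag{6.1}$$

As $x_0$ is not isolated, $D^2w(x_0)$ has rank one. Take its kernel as the $x_1$-axis. Chords of $K$ near $x_0$ are then nearly horizontal.

By (5.1), $\partial_e^4\Phi(x)\le-c|x|^{-2}$ whenever the angle between $x$ and $\pm e$ is at most some small $\vartheta>0$. Shrink $O$ around $x_0$ so that all chords of $K$ make an angle at most $\vartheta/2$ with the axis, $D^2w$ is uniformly continuous, and $v\ge v(x_0)/2$.

The cells are now the strips $Q_{ab}=\{y\in O:a_1<y_1<b_1\}$ with $a,b\in K\cap\frac12O$, and their size is $b_1-a_1$. Property 1 follows as before. For property 2, cut a fixed compact part of $K\cap\frac12O$ of positive mass by vertical lines at distance $\delta$, and use the extreme points of the pieces.

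To prove property 3, let $\ell=|b-a|$ and $e=(b-a)/\ell$. Define

$$L_{ab}f=\frac{\partial_e^2f(a)+\partial_e^2f(b)}2-\frac1\ell\int_0^\ell\partial_e^2f(a+te)\,dt,\qquad k_{ab}(y)=L_{ab}\Phi(\cdot-y).$$

We have $L_{ab}w\ge0$, because $a$ and $b$ are minima. Hence $\int k_{ab}\,d\mu\ge-C\ell^\beta$.

By (5.1), $k_{ab}\le C$ on $K\cap Q_{ab}$. For smooth $f$,

$$L_{ab}f=\frac1{2\ell}\int_0^\ell t(\ell-t)\,\partial_e^4f(a+te)\,dt .$$

The cone condition therefore gives

$$k_{ab}(y)\le-\frac{c\,\ell^2}{(\ell+|y-a|)^2}\qquad\text{for }y\in K\setminus Q_{ab}.\tag{6.2}$$

Let $Q_j$ be cells with $r(Q_j)\to0$ and $\mu(Q_j)\ge r(Q_j)^{\gamma'}$. Map their endpoints to $(0,0)$ and $(1,0)$ by similarities, and let $\nu_j$ be the image of $\mu|_{Q_j}/\mu(Q_j)$. By (6.1), the rescaled sets $K_j$ obtained from $K\cap\bar Q_j$ approach the axis. So a subsequence of $\nu_j$ converges to a probability measure $\nu$ on $[0,1]$.

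By (6.2) we may discard the mass outside $Q_j$. Since $\gamma'<\beta$, this gives

$$\int k_{ab}\,d\nu_j\ge-o(1)\qquad\text{uniformly for }a,b\in K_j.\tag{6.3}$$

Using (6.2) again, the $\nu_j$-mass strictly between $a$ and $b$ is at least $c|a-b|^2-o(1)$. Thus the gaps of $K_j$ shrink to zero, and $\nu([t,t'])\ge c(t'-t)^2$ for $0<t<t'<1$.

Let $a\to(t,0)$ and $b\to(t',0)$ in (6.3). The kernels are bounded above, and their logarithmic part is jointly upper semicontinuous. The quotient $(x\cdot e)^2/|x|^2$ from (5.1) is at most one at the endpoints, and its mean over the chord tends to one. Consequently $\phi=\log|\cdot|*\nu$ satisfies

$$\frac1{t'-t}\int_t^{t'}\phi\le\frac{\phi(t)+\phi(t')}2,\qquad 0<t<t'<1 .$$

Mollifications of $\phi$ inherit this inequality and are thus convex. So $\phi'$, a multiple of the Hilbert transform of $\nu$, is locally bounded in $(0,1)$. The Hilbert transform is invertible on $L^2$, and its commutator with a smooth cutoff is smoothing. Hence $\nu$ has a density $f\in L^2_{loc}(0,1)$.

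Divide $[\frac14,\frac34]$ into $m$ equal intervals $J_i$. By concavity,

$$\sum_i\nu(J_i)^q|J_i|^{p\gamma}\ge(2m)^{p(1-\gamma)}\int_{1/4}^{3/4}f^q\longrightarrow\infty\qquad(m\to\infty).$$

Fix $m$ large and approximate the division points by points of $K_j$. This shows that $Q_j$ splits for large $j$ in the subsequence. Property 3 follows. ∎

In three dimensions we use a simpler bound, which is essentially contained in [13].

PROPOSITION 6.2. *If $n=3$, $y_d\in L^\infty_{loc}(\Omega)$, and $\bar u\ne0$, then $\operatorname{supp}\bar u$ has Hausdorff dimension at least one.*

*Proof.* We may assume $\bar u^+\neq0$. Let $\mu$ be the restriction of $\bar u$ to a small ball centered in $\operatorname{supp}\bar u^+$, and let $P$ be its Newtonian potential. In a smaller ball, $\Delta\bar\varphi=y_d+c_0\bar\varphi-\bar y\le C-P$. Since $P$ is lower semicontinuous and $\bar\varphi$ is minimal on $\operatorname{supp}\mu$, we must have $P\le C$ on that part of the support. So the support carries a nonzero measure of finite Newtonian energy. ∎

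## 7. The dimension for almost every target.

For Gaussian targets in the plane, the preceding bounds coincide.

THEOREM 7.1. *Let $n=2$ and $1<s\le2$, and let $y_0$ and $c_0$ be locally Lipschitz. For the target* (3.2)*, almost surely on the event $\{\bar u\ne0\}$,*

$$\dim_P\operatorname{supp}\bar u=\overline{\dim}_M\operatorname{supp}\bar u=s-1 .$$

*Proof.* By Lemma 3.1, Theorem 6.1 applies with every $\beta<s-1$. The reverse inequality is Theorem 3.2, since $\kappa=1$ and $\dim_P\le\overline{\dim}_M$. ∎

Following [9], a Borel subset of a Banach space is *shy* if some compactly supported probability measure vanishes on all its translates. A property holds for *almost every* element if it holds outside a shy set. Countable unions of shy sets are shy. In finite dimensions this is the usual Lebesgue notion.

THEOREM 7.2. *Let $X=C^\beta(\bar\Omega)$ with $0<\beta<\kappa$, or let $X$ be $L^2(\Omega)$ or $C(\bar\Omega)$ and set $\beta=0$. For almost every $y_d\in X$ the following statements hold.*

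1. *We have $\mathcal A=\operatorname{supp}\bar u$ and $\overline{\dim}_M\mathcal A\le n-2+\beta$.*
2. *If $n=2$, $\beta>0$, $c_0\in C^\beta_{loc}(\Omega)$, and $\bar u\ne0$, then $\mathcal A$ is a Cantor set with $\dim_P\mathcal A=\overline{\dim}_M\mathcal A=\beta$.*
3. *If $n=3$, $X=C(\bar\Omega)$, and $\bar u\neq0$, then the Hausdorff and Minkowski dimensions of $\mathcal A$ equal one.*
4. *If $\Omega$ is convex and a sequence of meshes as in section 4 with $h\le2^{-j}$ at level $j$ has been fixed, then $N_h=O(h^{2-n-\beta-\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* Fix $s>n/2+\beta$. By Lemma 3.1, $W$ lies almost surely in a space $C^{\beta'}(\bar\Omega)$ with $\beta'>\beta$. This space embeds compactly in $X$. Conditioning $W$ to a large closed ball of it gives a compactly supported probability measure on $X$.

Consider the set of regular targets for which $\overline{\dim}_M\mathcal A\le s-\kappa$ and, in the setting of statement 4, $N_h=O(h^{\kappa-s-\varepsilon})$ for all $\varepsilon>0$. This set is Borel. Indeed, regularity involves countably many limits, $N(r)$ is upper semicontinuous in $y_d$, and the coefficients of $\bar u_h$ are continuous in $y_d$.

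Lemma 3.1 and Theorems 3.2 and 4.1 hold for every $y_0\in X$. Together with the Borel–Cantelli lemma, they show that the complement of this set is shy. Letting $s$ decrease to $n/2+\beta$ along a sequence proves statements 1 and 4.

The dimensions in statements 2 and 3 now follow from Theorem 6.1 and Proposition 6.2. In statement 2, the compact set $\mathcal A$ has no isolated points by Theorem 6.1. It is totally disconnected because its dimension is less than one. ∎

*Remark* 7.3. By (2.1), the condition $\bar u\ne0$ is equivalent to $\alpha<\|A^{-1}y_d\|_\infty$. The dimensions obtained above are the same for every fixed $\alpha$ below this threshold.

## 8. Conclusion.

The smallness of the active set observed in [6] holds for almost every target. In the plane, for Hölder data with exponent $\beta\in(0,1)$, the packing dimension of the support of a nonzero optimal control is always at least $\beta$ and is almost always equal to $\beta$. We have not proved the corresponding equality for the Hausdorff dimension. Whether the upper bound $1+\beta$ is sharp for almost every target when $n=3$ and $\beta>0$ also remains open, because the arguments of section 5 are specific to the plane.
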